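# Self informative Bayes carriers in circular deconvolution: a cube root law and the Fejér–Korovkin kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We apply Bayes' rule repeatedly to one sample in circular deconvolution, starting from a hierarchical Gaussian sieve prior conditioned on positivity. For analytic noise, only atomic measures maximise the likelihood, so the posterior must leave every sieve. We determine how it does so.

After $N$ uses of an observation, the threshold parameter satisfies $M^3\log N/N\to3\kappa/16$, where $\kappa$ is an explicit, generically positive curvature. At each non-degenerate atom, the posterior density takes the shape of the Fejér–Korovkin kernel. Between the atoms, it is proportional to the reciprocal of the likelihood gradient. We also find which maximiser is selected when there are several. The same statements hold for the ordinary posterior in a misspecified model. The main tool is a Szegő limit theorem for random non-negative trigonometric polynomials.

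## List of notations

- $\mathbb T=[0,1[$ is the circle, and $\int f$ is the Lebesgue integral over $\mathbb T$.
- $\mathcal T_m$ is the space of real trigonometric polynomials of degree at most $m$, with the $L^2$ inner product. Its dimension is $d=2m+1$.
- $\mathcal C_m=\{f\in\mathcal T_m:f\ge0\}$ and $\mathcal D_m=\{f\in\mathcal C_m:\int f=1\}$. Every $f\in\mathcal D_m$ satisfies $\|f\|_2^2\le\|f\|_\infty\le d$.
- $U_m$ is the uniform distribution on the $2m$-dimensional convex body $\mathcal D_m$.
- $L=\log N$. The positive constants $c,C$ may change from line to line, and never depend on $m$, $N$ or $f$.

# Chapter 1. Introduction

## 1.1 Circular density deconvolution

The observations $Y_1,\dots,Y_n\in\mathbb T$ are modelled as independent with density $g*f$, where the noise density $g$ is known. We write $P_n$ for their empirical distribution. The following assumption holds throughout.

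**Assumption 1.1.1 (Analytic noise).** The density $g$ is positive and real analytic, and none of its Fourier coefficients vanishes.

This covers von Mises, wrapped normal and wrapped Cauchy noise.

## 1.2 Bayesian approach

### 1.2.1 Prior and iteration procedure

The threshold $M\ge1$ has prior weights proportional to $e^{-bm}$, with $b>0$ fixed. Given $M=m$, the density $f$ follows the Gaussian sieve prior conditioned on being a density:
$$\Pi_m(df)=z_m^{-1}e^{-\|f\|_2^2/2}\,U_m(df).$$
After $\eta$ applications of Bayes' rule to the pair $(M,f)$, the posterior is proportional to
$$\exp\Big[N\int\log(g*f)\,dP_n\Big]\,e^{-bm}\,\Pi_m(df),\qquad N=\eta n.$$
Its limit as $\eta\to\infty$ is the *self informative Bayes carrier*. The limit of its mean is the *self informative limit*.

We treat two asymptotics together.

- **(I) Iteration.** The sample is fixed and arbitrary, $P=P_n$, and $\eta\to\infty$.
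- **(II) Misspecification.** The number $\eta$ is fixed and $n\to\infty$. The $Y_i$ are i.i.d. with a law $P$ that is not of the form $g*\nu$ for any probability measure $\nu$. Statements then hold almost surely.

Case (II) occurs, for instance, whenever the true $f$ is not analytic and the variance of a wrapped normal noise is overstated, however slightly.

### 1.2.2 The question

Loizeau (n.d., Sections 2.1–2.2) describes the carrier when the threshold is fixed or ranges over a finite set. He observes that, with a prior not depending on $\eta$, iteration often selects the largest threshold allowed. The circular model is left untreated there.

We remove the cap on the threshold and ask: *how fast does the posterior escape, and what does it look like on the way?*

Theorem 2.4.1 gives the answer. In the non-degenerate case it reads
$$M\sim\Big(\frac{3\kappa N}{16\log N}\Big)^{1/3},\qquad \|f-\nu^\star*K_M\|_1\to0,\qquad \frac{N}{2M}f\to\frac1V\ \text{ weakly on }\{V>0\}.$$
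Here $\nu^\star$ is a specific maximiser of the likelihood, $-V$ is the likelihood gradient, and $K_M$ is the Fejér–Korovkin kernel. The exponent $1/3$ and the kernel depend neither on the noise nor on the data.

## 1.3 Existing results

Self informative limits are due to Bunke and Johannes (2005). Johannes, Simoni and Schenk (2015) study hierarchical sieve priors in the inverse Gaussian sequence model. Johannes and Loizeau (2021) study a related aggregation estimator on the circle, and Binette and Guillotte (2018) obtain contraction rates for priors on non-negative trigonometric polynomials.

Rousseau and Szabó (2020) localise the dimension of a sieve in well-specified models. Under misspecification, Kleijn and van der Vaart (2006) give upper bounds on contraction rates. Bochkina and Green (2014) find the posterior limit at a boundary maximiser in fixed dimension. To our knowledge, neither the exact growth of the threshold nor the shape of the posterior was known when the maximiser lies outside every sieve.

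Several classical ideas are used below.

- The function $V$ comes from the geometry of mixture likelihoods of Lindsay (1983).
- The extremal property of $K_m$ is due to Fejér (1916); see also Korovkin (1960).
- For a single observation, maximising the likelihood over $\mathcal D_m$ is an extreme eigenvalue problem for a Toeplitz matrix, studied by Kac, Murdock and Szegő (1953). Theorem 2.2.1 is a non-linear extension of their asymptotics. Its proof localises at the zeros of $V$, as in semiclassical analysis (Simon, 1983).
- Theorem 2.3.1 is an asymptotic analogue of the identity of Cifarelli and Regazzoni (1990) for the Dirichlet process. Related large deviation results are known for moment spaces (Gamboa and Lozada-Chang, 2004). They rely on independent canonical moments, which our proof replaces by convexity.

# Chapter 2. Iterated sieve priors on the circle

Section 2.1 describes the maximisers of the likelihood and defines $\kappa$ and $\nu^\star$. Section 2.2 computes the likelihood lost by imposing a threshold $m$. Section 2.3 provides the estimates of prior mass. Section 2.4 balances the two to prove the main theorem. Section 2.5 draws consequences for the posterior mean and for penalised contrast model selection.

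## 2.1 The maximisers of the likelihood

The function $\ell(\nu)=\int\log(g*\nu)\,dP$ is concave and weakly continuous on the probability measures of $\mathbb T$. Let $\mathcal M$ be its set of maximisers and fix $\hat\nu\in\mathcal M$. Put $p=g*\hat\nu$ and
$$V(x)=1-\int\frac{g(y-x)}{p(y)}P(dy),\qquad \Delta(\nu)=-\int\log\frac{g*\nu}{p}\,dP .$$
Define $\Delta_n$ like $\Delta$, with $P_n$ in place of $P$ and the same $p$. The iterated likelihood is proportional to $e^{-N\Delta_n(f)}$.

**Lemma 2.1.1 (Likelihood gradient).** We have $0\le V\le1$. The function $V$ has finitely many zeros $x_1,\dots,x_k$, and $V(x)\ge c\min_a|x-x_a|^s$ for some integer $s\ge2$. Moreover, for every $\nu$,
$$c\|g*\nu-p\|^2_{L^2(P)}\le\Delta(\nu)-\int V\,d\nu\le C\|g*\nu-p\|^2_{L^2(P)}.\tag{1}$$

**Proof 2.1.1.** The derivative of $\ell((1-t)\hat\nu+t\delta_x)$ at $t=0$ is $-V(x)$, so $V\ge0$. With $z=g*\nu/p-1$,
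$$\Delta(\nu)=\int V\,d\nu+\int\{z-\log(1+z)\}\,dP.$$
Since $1+z$ stays in a compact subset of $]0,\infty[$, this gives (1).

If $V\equiv0$, taking Fourier coefficients shows that $P/p$ is Lebesgue measure. Then $P$ has density $g*\hat\nu$, which is excluded in both asymptotics. As $V$ is analytic, its zeros are finite in number and of finite order. □

By (1), $\mathcal M$ is the polytope of measures $\sum_aw_a\delta_{x_a}$ with
$$w\ge0,\qquad\sum_aw_a=1,\qquad\sum_aw_ag(\cdot-x_a)=p\ \text{ in }L^2(P).$$
In particular, $V$ does not depend on the choice of $\hat\nu$.

We shall use the bound of Hoffman (1952). For a finite consistent system of linear equalities and inequalities, the distance of a point to the solution set is at most a constant times its largest violation.

**Definition 2.1.1 (Curvature and selected maximiser).** A zero $x_a$ is *regular* if $V''(x_a)>0$, and $\sum^+$ denotes a sum over the regular zeros. Set
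$$\kappa=\min_{\nu\in\mathcal M}\int V''d\nu,\qquad \mathcal M_1=\Big\{\nu\in\mathcal M:\int V''d\nu=\kappa\Big\},\qquad S(\nu)=\sum\nolimits^+w_a^2 .$$
Let $\nu^\star=\sum_aw_a^\star\delta_{x_a}$ minimise $S$ over $\mathcal M_1$, and put $S^\star=S(\nu^\star)$.

By strict convexity, the weights of $\nu^\star$ at regular zeros are unique. If all zeros are regular, then $\nu^\star$ is unique and $\kappa>0$.

**Proposition 2.1.1 (Positive curvature is generic).** Fix $P$. Among the densities $g$ that satisfy Assumption 1.1.1 and leave $P$ outside the model, those with $\kappa>0$ form an open dense set in the $C^2$ topology.

**Proof 2.1.2.** For $\nu\in\mathcal M$,
$$\int V''d\nu=-\int\frac{g''*\nu}{g*\nu}\,dP.$$
The right side is jointly continuous in $(g,\nu)$, and limits of maximisers are maximisers. Hence $\kappa$ is lower semicontinuous in $g$, which gives openness.

Let $\gamma_t$ be the wrapped normal density of variance $t$. Let $\ell^\star(t)$ be the maximum of $\ell$ for the noise $g*\gamma_t$, which belongs to the class considered. The function $\ell^\star$ is Lipschitz and non-increasing.

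It is strictly decreasing. Otherwise, a maximiser $\nu$ at some $t'>t$ would give the non-atomic maximiser $\nu*\gamma_{t'-t}$ at $t$, contradicting Lemma 2.1.1.

So $\ell^\star$ has a negative derivative at arbitrarily small $t$. At such a $t$, the heat equation gives $(\ell^\star)'(t)=-\frac12\int V''d\nu$ for every maximiser $\nu$. Thus $\kappa>0$ for $g*\gamma_t$. □

**Lemma 2.1.2 (Sampling error).** For $N$ large and every $\nu$,
$$N|\Delta_n(\nu)-\Delta(\nu)|\le C\sqrt{L\,N\Delta(\nu)}.\tag{2}$$
In particular, $N\Delta_n\ge N\Delta/2-CL$.

**Proof 2.1.3.** In (I) the left side vanishes. In (II), the Dvoretzky–Kiefer–Wolfowitz inequality, the Borel–Cantelli lemma and integration by parts give, for $n$ large,
$$\Big|\int\psi\,d(P_n-P)\Big|\le C\sqrt{L/N}\,\|\psi\|_{C^1}\quad\text{for all }\psi\in C^1.$$
This proves (2) when $\Delta(\nu)$ is bounded away from zero.

For small $\Delta(\nu)$, expand $g(y-x)$ in $x$ to order $s-1$ at the nearest zero of $V$, and integrate against $\nu$. This gives $g*\nu-p=v+R$, where
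$$v\in E=\operatorname{span}\{g^{(i)}(\cdot-x_a):i<s,\ a\le k\},\qquad\|R\|_{C^1}\le C\int V\,d\nu\le C\Delta(\nu).$$

Write $E=E_0\oplus E_1$, where $E_0$ consists of the functions vanishing on the support of $P$. On the finite-dimensional space $E_1$, the $L^2(P)$ and $C^1$ norms are equivalent. By (1), the component $v_1$ of $v$ therefore satisfies $\|v_1+R\|_{C^1}\le C\Delta(\nu)^{1/2}$.

On the support of $P$ we have $g*\nu=p+v_1+R$. It remains to apply the first display to $\psi=\log(1+(v_1+R)/p)$. □

## 2.2 Sieve prior with a fixed threshold

In (I), with $m$ fixed, the iterated posterior concentrates on the minimisers of $\Delta$ over the compact set $\mathcal D_m$, as in Loizeau (n.d., Theorem 2.1.1). We now identify these minimisers for large $m$.

The Fejér–Korovkin kernel $K_m\in\mathcal D_m$ is
$$K_m(x)=\Big|\sum_{j=0}^mc_je^{2i\pi jx}\Big|^2,\qquad c_j=\sqrt{\tfrac2{m+2}}\,\sin\tfrac{(j+1)\pi}{m+2}.$$
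Put
$$\sigma(x)=\frac{\sin^2(\pi x)}{\pi^2},\qquad\omega_m=\frac1{\pi^{2}}\sin^2\frac{\pi}{2m+4}=\frac1{4m^2}+O(m^{-3}),\qquad\beta=\frac13+\frac5{2\pi^2}.$$

**Lemma 2.2.1 (Fejér–Korovkin kernel).**

(a) If $F\in\mathcal C_m$ and $\int F\le2$, then
$$\int\sigma F\ge\omega_m\int F+cm^{-2}\Big\|F-\Big(\int F\Big)K_m\Big\|_1^2.$$

(b) We have $x^4K_m(x)\le Cm^{-3}$ for $|x|\le1/2$. For each fixed smooth $\psi$, uniformly on $\mathbb T$,
$$\psi*K_m=\psi+\frac{\psi''}{8m^2}+O(m^{-3}).$$

(c) We have $\|K_m\|_2^2=\beta m+O(1)$, and $\|K_{m+r}-K_m\|_1\le Cr/m$ for $0\le r\le m$.

**Proof 2.2.1.** (a) By the Fejér–Riesz theorem, $F=|\sum_{j=0}^mq_je^{2i\pi jx}|^2$. With $q_{-1}=q_{m+1}=0$,
$$\int\sigma F=\frac1{4\pi^2}\sum_j|q_j-q_{j-1}|^2.$$
This form has eigenvalues $\pi^{-2}\sin^2(l\pi/(2m+4))$ for $1\le l\le m+1$, and first eigenvector $(c_j)$.

Let $q^\perp$ be the component of $q$ orthogonal to $(c_j)$. The spectral gap gives $\int\sigma F\ge\omega_m\int F+cm^{-2}\|q^\perp\|^2$. Expanding the square gives $\|F-(\int F)K_m\|_1\le4(\int F)^{1/2}\|q^\perp\|$.

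(b) With $\alpha=\pi/(m+2)$, summing the series gives
$$K_m(x)=\frac{2\sin^2\alpha}{m+2}\,\frac{\cos^2((m+2)\pi x)}{(\cos2\pi x-\cos\alpha)^2}.$$
This yields the first bound for $|x|\ge2/m$, and $K_m\le d$ yields it elsewhere. The expansion follows because $K_m$ is even, $\int\sigma K_m=\omega_m$, and
$$\tfrac12\{\psi(y+x)+\psi(y-x)\}=\psi(y)+\tfrac12\psi''(y)\sigma(x)+O(x^4).$$

(c) The $l$-th Fourier coefficient $\sum_jc_jc_{j+l}$ is a Riemann sum. With $t=|l|/(m+2)$, it equals
$$(1-t)\cos\pi t+\pi^{-1}\sin\pi t+O(1/m).$$
The square of the main term has integral $\beta/2$ over $[0,1]$, so Parseval's identity gives the first claim.

The map $t\mapsto\sin(\pi\min(t,1))$ is Lipschitz. Hence the unit vectors $(c_j)$ for $m$ and for $m+r$ are at distance $O(r/m)$. The Cauchy–Schwarz inequality gives the second claim. □

**Notations 2.2.1 (Localisation).** Let $A_a$ be the arc of points whose nearest zero of $V$ is $x_a$. Define
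$$D_m(f,\nu)=\sum\nolimits^+\int_{A_a}|f-\nu*K_m|.$$
When all zeros are regular, this is $\|f-\nu*K_m\|_1$.

Put $\rho=m^{-1/(2s)}$ and $r=\lceil\sqrt m\rceil$, so that $r\rho\ge m^{1/4}$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Set $\chi_a=\chi_0((\cdot-x_a)/\rho)$ and $\chi=\sum_{a=1}^k\chi_a$.

Suppose that $\psi$, possibly depending on $m$, satisfies $\|\psi^{(j)}\|_\infty\le C_j\rho^{-j-1}$ for all $j$. Its Fourier sum of degree $r$ then has uniform error $O(r^{1-j}\rho^{-j-1})$ for each $j\ge2$. This is at most $m^{-4}$ for large $m$. Adding $2m^{-4}$ to that sum gives $\psi^\sharp\in\mathcal T_r$ with
$$\psi+m^{-4}\le\psi^\sharp\le\psi+3m^{-4}.\tag{3}$$

**Lemma 2.2.2 (Localised lower bound).** Fix $B>0$. For $m$ large and every $f\in\mathcal D_m$ with $\Delta(f)\le B/m^2$, there is $\nu\in\mathcal M$ such that
$$\Delta(f)\ge\frac1{8m^2}\int V''d\nu+\frac c{m^2}D_m(f,\nu)^2+\int(1-\chi)Vf-\frac{C\rho}{m^2}.\tag{4}$$

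**Proof 2.2.2.** Put $v_a=\int\chi_af$. By Lemma 2.1.1,
$$\int(1-\chi)f\le C\rho^{-s}m^{-2}=Cm^{-3/2},\qquad\Big\|\sum_av_ag(\cdot-x_a)-p\Big\|_{L^2(P)}\le C\rho.$$
Hoffman's bound gives $\nu=\sum_aw_a\delta_{x_a}\in\mathcal M$ with $|v_a-w_a|\le C\rho$ for all $a$.

Let $x_a$ be regular, and set $\varepsilon_a=\|\chi_af-w_aK_m(\cdot-x_a)\|_1\le2$. The function $F=\chi_a^\sharp f$ belongs to $\mathcal C_{m+r}$ and satisfies $\|F-\chi_af\|_1\le3m^{-4}$. By Lemma 2.2.1(c),
$$\Big\|F-\Big(\int F\Big)K_{m+r}(\cdot-x_a)\Big\|_1\ge\varepsilon_a-C\rho.$$

On the support of $\chi_a$ we have $V\ge\frac12(1-C\rho)V''(x_a)\,\sigma(\cdot-x_a)$. Applying Lemma 2.2.1(a) to $F(\cdot+x_a)$ gives
$$\int\chi_aVf\ge\frac{w_aV''(x_a)}{8m^2}+\frac{c\varepsilon_a^2-C\rho}{m^2}.$$

At the other zeros, $\int\chi_aVf\ge0=w_aV''(x_a)$. The tail bound in Lemma 2.2.1(b) gives $D_m(f,\nu)\le\sum^+\varepsilon_a+Cm^{-3/2}$. Summing over $a$ and using $\Delta(f)\ge\int Vf$ proves (4). □

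**Theorem 2.2.1 (Carrier for a fixed threshold).** As $m\to\infty$,
$$\min_{\mathcal D_m}\Delta=\frac{\kappa}{8m^2}+O\big(m^{-2-1/(2s)}\big).$$
Every minimiser $f$ satisfies $\min_{\nu\in\mathcal M_1}D_m(f,\nu)=O(m^{-1/(4s)})$.

**Proof 2.2.3.** By (1) and Lemma 2.2.1(b),
$$\Delta(\nu^\star*K_m)=\frac{\kappa}{8m^2}+O(m^{-3}).\tag{5}$$
So Lemma 2.2.2 applies to every minimiser $f$. It gives the matching lower bound, and also
$$\Big(\int V''d\nu-\kappa\Big)+D_m(f,\nu)^2\le C\rho.$$
By Hoffman's bound, the weights of $\nu$ are within $C\rho$ of those of an element of $\mathcal M_1$. □

## 2.3 A Szegő theorem for the prior mass

For a continuous $W\ge0$ that is not identically zero, define
$$I_m(W)=\int\Big(\int Wf\Big)^{-d}U_m(df).$$
For a Dirichlet process with uniform base measure of total mass $d$, the corresponding expectation is exactly $\exp(-d\int\log W)$ when $W>0$ (Cifarelli and Regazzoni, 1990). We show that $U_m$ obeys the same law to exponential order.

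**Theorem 2.3.1 (Szegő theorem for non-negative trigonometric polynomials).** Let $1\le r<m$ and $h\in\mathcal C_r\setminus\{0\}$. With an absolute constant $C$:

(a) $\log I_m(h)\le-d\int\log h+Cr\log m$;

(b) if $hW\le1$, then $\log I_m(W)\ge(d-2r)\int\log h-2\int W-Cr\log m$.

Consequently, $d^{-1}\log I_m(W)\to-\int\log W$ for every continuous $W>0$.

**Proof 2.3.1.** Let $J_m(W)=\int_{\mathcal C_m}e^{-\int Wf}df$. Integrating along rays gives
$$J_m(W)=(2m)!\operatorname{vol}(\mathcal D_m)\,I_m(W),$$
so $I_m(W)=J_m(W)/J_m(1)$.

*Step 1: changing the degree.* Slice $\mathcal D_{m+1}$ according to its two orthonormal coordinates $z\in\mathbb R^2$ of frequency $m+1$. Non-empty slices have $|z|^2\le2$.

The volume of the slice is log-concave in $z$, by the Brunn–Minkowski inequality. It is even in $z$, because translation of $x$ by $1/(2m+2)$ is an isometry sending $z$ to $-z$. It is therefore largest at $z=0$, where the slice is $\mathcal D_m$.

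Hence $\operatorname{vol}(\mathcal D_{m+1})\le2\pi\operatorname{vol}(\mathcal D_m)$. For all $m,r\ge1$, with $d'=d+2r$, we obtain
$$J_{m+r}(1)\le(2\pi d'^2)^rJ_m(1).\tag{6}$$

*Step 2: multiplying by $h$.* Choose an orthonormal basis $(\phi_i)$ of $\mathcal T_m$ that diagonalises the form $\int h^2\phi^2$. Every orthonormal basis of $\mathcal T_m$ satisfies $\sum_i\phi_i^2\equiv d$. By Jensen's inequality, the map $f\mapsto hf$ multiplies $d$-dimensional volumes by
$$\prod_i\Big(\int h^2\phi_i^2\Big)^{1/2}\ge\exp\Big(\sum_i\int\phi_i^2\log h\Big)=\exp\Big(d\int\log h\Big).$$

The orthogonal complement of $h\mathcal T_m$ in $\mathcal T_{m+r}$ has dimension $2r$. Let $Q$ be a centred cube of side $1/d'$ in that complement. For $v\in Q$ we have $\|v\|_\infty\le\sqrt{d'}\|v\|_2\le1$.

Thus $(f,v)\mapsto hf+1+v$ maps $\mathcal C_m\times Q$ injectively into $\mathcal C_{m+r}$, and $0\le1+v\le2$. For all $m,r\ge1$ this gives
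$$J_{m+r}(W)\ge d'^{-2r}\exp\Big(d\int\log h-2\int W\Big)J_m(hW).\tag{7}$$

*Step 3: conclusion.* For (a), take $W=1$ in (7) and apply (6). For (b), use (7) and (6) with $m-r$ in place of $m$, together with $J_{m-r}(hW)\ge J_{m-r}(1)$.

The limit follows because $I_m$ is decreasing in $W$, and both $W$ and $1/W$ can be approximated uniformly from below by positive trigonometric polynomials. □

**Lemma 2.3.1 (Normalising constant).** We have $c\le z_m\le1$.

**Proof 2.3.2.** The law $U_m$ is translation invariant. Under it, $f(0)\ge0$ has mean $1$, and $\mathbb E\|f\|_2^2=\mathbb Ef(0)^2$.

For an affine functional of a log-concave random vector, the second moment is at most an absolute constant times the squared first absolute moment (Borell, 1974). So $\mathbb E\|f\|_2^2\le C$, and Jensen's inequality gives $z_m\ge e^{-C/2}$. □

## 2.4 Escape of the hierarchical posterior

When $\kappa>0$ and $N$ is large, let $m_N$ be the solution in $[1,\sqrt N]$ of
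$$8m^3\log(N/m)=\kappa N.$$
Then $m_N^3\sim3\kappa N/(16L)$. Define
$$H_m=\int e^{-N\Delta_n}d\Pi_m,\qquad\Psi(m)=\frac{\kappa N}{8m^2}+2m\Big(\log\frac{eN}{2m}+\int\log V\Big)+\frac{\beta S^\star m}2 .$$
The integral of $\log V$ is finite by Lemma 2.1.1.

Fix a smooth function $\varphi$ that vanishes near the zeros of $V$. Choose $t_0>0$ with $t_0|\varphi|\le V/2$.

**Proposition 2.4.1 (Marginal likelihood).** Assume $\kappa>0$ and fix $B>1$. Uniformly for $m_N/B\le m\le Bm_N$,
$$\log H_m=-\Psi(m)+O(m/L).\tag{8}$$
Moreover, for each fixed $B'$ and uniformly for $|t|\le t_0$,
$$\log\int_{\{\Delta\le B'/m^2\}}e^{-N\Delta_n(f)-tN\int\varphi f+cmD_m(f,\nu^\star)^2}\,\Pi_m(df)\le-\Psi(m)-2m\int\log\Big(1+\frac{t\varphi}V\Big)+\frac{Cm}L.\tag{9}$$

**Proof 2.4.1.** In this range $N\asymp m^3L$. Any term $m^{1-\epsilon}L^j$ with $\epsilon>0$ is $O(m/L)$.

*Step 1: a pointwise bound.* Suppose $\Delta(f)\le B'/m^2$, and take $\nu$ from Lemma 2.2.2. Put $\tau=\int V''d\nu-\kappa\in[0,C]$ and $D=D_m(f,\nu)$.

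Hoffman's bound gives $\nu'\in\mathcal M_1$ whose weights $w'_a$ are within $C\tau$ of those of $\nu$. Put $\zeta^2=\sum^+(w_a'-w_a^\star)^2$. Since $\nu^\star$ minimises $S$ on the convex set $\mathcal M_1$, we have $S(\nu')\ge S^\star+\zeta^2$. Therefore
$$S(\nu)\ge S^\star+\zeta^2-C\tau,\qquad D_m(f,\nu^\star)\le D+C(\tau+\zeta+m^{-3}).$$

Integrate the inequality $f^2\ge(\nu*K_m)^2-2d|f-\nu*K_m|$ over the arcs of the regular zeros. By Lemma 2.2.1,
$$\|f\|_2^2\ge\beta mS(\nu)-2dD-C.$$
Combining this with (4) and (2) gives
$$N\Delta_n(f)+\tfrac12\|f\|_2^2\ge\frac{\kappa N}{8m^2}+\frac{\beta S^\star m}2+N\int(1-\chi)Vf+R,\tag{10}$$
where
$$R=cmL(\tau+D^2)+\tfrac12\beta m\zeta^2-Cm(\tau+D)-Cm/L.$$
For large $N$, the term $Cm\tau$ is absorbed by $cmL\tau$. Also $CmD\le\frac c2mLD^2+C'm/L$. Hence, with new constants,
$$R\ge cmD_m(f,\nu^\star)^2-Cm/L.$$

*Step 2: proof of (9).* Let $W=(1-\chi)V+t\varphi$. For large $m$ we have $\chi\varphi=0$, so $W\ge0$. Put $h=W^\sharp$.

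By (3), $h\ge m^{-4}$ everywhere, and $h\ge V+t\varphi$ off the support of $\chi$. That support has length $O(\rho)$, and $V+t\varphi=V\le1$ on it. Thus
$$\int\log h\ge\int\log(V+t\varphi)-C\rho\log m.$$
Using (3), the inequality $e^{-x}\le(d/e)^dx^{-d}$ and Theorem 2.3.1(a),
$$\begin{aligned}\log\int e^{-N\int Wf}U_m(df)&\le\frac{3N}{m^4}+d\log\frac d{eN}+\log I_m(h)\\&\le-2m\Big(\log\frac{eN}{2m}+\int\log(V+t\varphi)\Big)+\frac{Cm}L .\end{aligned}$$
Together with (10) and Lemma 2.3.1, this proves (9).

By Lemma 2.1.2, the set $\{\Delta>B'/m^2\}$ contributes at most $\exp(CL-B'N/(2m^2))$ to $H_m$. For large $B'$ this is less than $e^{-\Psi(m)}$. Taking $t=0$ in (9) therefore gives the upper bound in (8).

*Step 3: the lower bound in (8).* Put $m'=\lceil m^{5/6}\rceil$ and
$$f_m=\sum_aw_a^\star K_{m_a}(\cdot-x_a),$$
where $m_a=m$ at regular zeros and $m_a=m'$ at the others. Lemma 2.2.1 gives
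$$\int Vf_m=\frac\kappa{8m^2}+O(m^{-5/2}),\quad\|g*f_m-g*\nu^\star\|_\infty=O(m^{-5/3}),\quad\|f_m\|_2^2=\beta S^\star m+O(m^{5/6}).$$

Now let $W=V+\rho$ and $\varepsilon_0=2d/(N\rho)=O(m^{-7/4})$. For $0<\varepsilon\le\varepsilon_0$ and $u\in\mathcal D_m$, consider $f=(1-\varepsilon)f_m+\varepsilon u\in\mathcal D_m$. By (1),
$$N\Delta(f)\le\frac{\kappa N}{8m^2}+N\varepsilon\int Wu+\frac{Cm}L.$$
The right side is $O(m^{5/4})$. By (2), the same bound therefore holds for $N\Delta_n(f)$. Also $\|f\|_2^2\le\|f_m\|_2^2+\varepsilon_0d$.

The map $u\mapsto f$ has Jacobian $\varepsilon^{2m}$, and $z_m\le1$. Hence
$$H_m\ge\exp\Big[-\frac{\kappa N}{8m^2}-\frac{\beta S^\star m}2-\frac{Cm}L\Big]\int\varepsilon^{2m}e^{-N\varepsilon\int Wu}\,U_m(du).$$

Integrate this inequality over $\varepsilon\in]0,\varepsilon_0]$, noting that $\varepsilon_0\le1$. Since $\int Wu\ge\rho$, Markov's inequality shows that this interval carries at least half of the full gamma integral in $\varepsilon$. The last factor may thus be replaced by
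$$\tfrac12(2m)!\,N^{-d}I_m(W).$$

Apply Theorem 2.3.1(b) with $h=(1/W)^\sharp-3m^{-4}$, which satisfies $1/W-2m^{-4}\le h\le1/W$. We also have
$$0\le\int\log W-\int\log V\le2s\int(\rho/V)^{1/(2s)}\le C\rho^{1/(2s)}.$$
It follows that $\log I_m(W)\ge-2m\int\log V-Cm/L$. Stirling's formula completes the proof. □

**Theorem 2.4.1 (Threshold and shape of the iterated posterior).** For every sample in (I), and almost surely in (II),
$$\frac{M^3\log N}{N}\longrightarrow\frac{3\kappa}{16}\quad\text{in posterior probability.}$$
If $\kappa>0$, then for every smooth $\varphi$ vanishing near the zeros of $V$ there is a constant $C$ such that, with posterior probability tending to one,

(i) $\displaystyle\Big|\frac M{m_N}-1\Big|\le\frac C{\log N}$;

(ii) $\displaystyle D_M(f,\nu^\star)\le\frac C{\sqrt{\log N}}$;

(iii) $\displaystyle\Big|\frac N{2M}\int\varphi f-\int\frac\varphi V\Big|\le\frac C{\sqrt{\log N}}$.

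**Proof 2.4.2.** The normalising constant of the posterior is $H=\sum_me^{-bm}H_m$. By Lemma 2.1.2, $e^{-N\Delta_n}\le N^C$ everywhere. Assume first that $\kappa>0$.

*Step 1: rough localisation.* By (8), $H\ge\exp(-C_0m_NL)$ for some $C_0$. By Lemma 2.1.2, the event $\{\Delta>B_1/m_N^2\}$ then has vanishing posterior probability for $B_1$ large. We work on its complement.

Theorem 2.2.1 and the nesting of the sieves give $\min_{\mathcal D_m}\Delta\ge c/m^2$ for all $m$. Hence $M\ge cm_N$.

The weights $e^{-bm}$ exclude $M>C_1m_NL$ for $C_1$ large. For $m_N\le m\le C_1m_NL$, apply Markov's inequality and Theorem 2.3.1(a) with $h=V^\sharp$:
$$\Pi_m\big(\Delta\le B_1m_N^{-2}\big)\le C\,U_m\Big(\int hf\le(B_1+3)m_N^{-2}\Big)\le\big(Cm_N^{-2}\big)^d\le e^{-mL}.$$
The last inequality uses $4\log m_N\sim4L/3$. This excludes $M>(C_0+1)m_N$.

So for suitable fixed $B$ and $B'$, the posterior concentrates on
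$$\{m_N/B\le M\le Bm_N,\ \Delta(f)\le B'/M^2\}.$$

*Step 2: proof of (i).* Put $\Psi_b(m)=\Psi(m)+bm$. By the definition of $m_N$, we have $\Psi_b'(m_N)=O(1)$. In the range of Step 1,
$$\Psi_b''(m)=\frac{3\kappa N}{4m^4}-\frac2m\ge\frac{cL}{m_N}.$$
For $K$ large, $|m-m_N|\ge Km_N/L$ therefore implies
$$\Psi_b(m)-\Psi_b(\lfloor m_N\rfloor)\ge cK^2m_N/L.$$
This dominates the error in (8). There are only $O(m_N)$ values of $m$, so (i) follows.

*Step 3: proof of (ii) and (iii).* Condition on $M=m$ in the same range, and let $\mathbb E'$ denote the posterior expectation restricted to $\{\Delta\le B'/m^2\}$. Subtracting (8) from (9) and expanding the logarithm gives
$$\log\mathbb E'\exp\Big[cmD_m(f,\nu^\star)^2-t\Big(N\int\varphi f-2m\int\frac\varphi V\Big)\Big]\le Cm\Big(t^2+\frac1L\Big).$$
Markov's inequality with $t=0$ gives (ii). With $t=\pm L^{-1/2}$ it gives (iii). Both bounds are uniform in $m$.

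*Step 4: the case $\kappa=0$.* Take $m=\lceil N^{1/4}\rceil$. The set
$$(1-N^{-1})\,\nu^\star*K_m+N^{-1}\mathcal D_m$$
has $U_m$-measure $N^{-2m}$. On it, $N\Delta\le CN^{1/4}$ by (5) and the convexity of $\Delta$, and $\|f\|_2^2\le d$.

With (2), this gives $H\ge\exp(-CN^{1/4}L)$. The weights $e^{-bm}$ then force $M\le CN^{1/4}L$ with posterior probability tending to one. Thus $M^3L/N\to0$. □

## 2.5 On the posterior mean and penalised contrast model selection

**Corollary 2.5.1 (Self informative carrier and limit).** Assume that all zeros of $V$ are regular. Then the posterior concentrates at $\nu^\star$ in the weak topology, and its mean $\bar f_N$ satisfies
$$\|\bar f_N-\nu^\star*K_{\lfloor m_N\rfloor}\|_1\to0.$$
Moreover, $\|f\|_2^2/m_N\to\beta S^\star$ in posterior probability. In (I), the self informative Bayes carrier is $\delta_{\nu^\star}$ and the self informative limit is $\nu^\star$.

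**Proof 2.5.1.** By (i), (ii) and Lemma 2.2.1(c), the bounded quantity $\|f-\nu^\star*K_{\lfloor m_N\rfloor}\|_1$ tends to zero in posterior probability. This gives the statements on the posterior and its mean.

For the $L^2$ norm, use
$$\big|\|f\|_2^2-\|\nu^\star*K_M\|_2^2\big|\le2(2M+1)D_M(f,\nu^\star)$$
and $\|\nu^\star*K_M\|_2^2=\beta S^\star M+O(1)$. □

Under this assumption, the carrier is a single point even when the likelihood has several maximisers. Iteration first maximises the likelihood, then minimises the curvature $\int V''d\nu$, and finally minimises $\sum_aw_a^2$.

**Example 2.5.1 (One observation).** For $n=1$ we have $V(x)=1-g(Y_1-x)/\max g$.

For von Mises noise $g\propto\exp(a\cos2\pi x)$ with $a>0$, we get $\kappa=4\pi^2a$ and $M^3\sim3\pi^2a\eta/(4\log\eta)$.

Now suppose that $g$ has exactly two global modes, both non-degenerate. Every mixture of the two corresponding point masses maximises the likelihood. The self informative limit gives all the weight to the flatter mode, or weight $1/2$ to each if their curvatures agree.

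**Corollary 2.5.2 (Comparison with penalised contrast).** Assume $\kappa>0$ and $c\le b_N\le CL$. If $\hat m$ minimises $N\min_{\mathcal D_m}\Delta_n+b_Nm$, then
$$\hat m^3\sim\frac{\kappa N}{4b_N}.$$
For the BIC choice $b_N=\log N$, we have $M/\hat m\to(3/4)^{1/3}$ in posterior probability.

**Proof 2.5.2.** Write $\mu_m=\min_{\mathcal D_m}\Delta$ and fix $\varepsilon\in]0,1[$. By (2),
$$\Big|N\min_{\mathcal D_m}\Delta_n-N\mu_m\Big|\le\varepsilon N\mu_m+C_\varepsilon L.$$
Since each $\mu_m$ is positive and $\mu_m\to0$, we have $\hat m\to\infty$. By Theorem 2.2.1, the criterion equals
$$(1+o(1))\Big\{\frac{\kappa N}{8m^2}+b_Nm\Big\}$$
as $m,N\to\infty$. Minimising gives the first claim, and Theorem 2.4.1 gives the second. □

The posterior thus selects its threshold as if each of the $2m$ parameters cost $\frac23\log N$, where BIC charges $\frac12\log N$.

Three matters remain open. We have not determined the exact growth of $M$ when $\kappa=0$, nor how ties between non-regular zeros are broken. Noise densities that are not analytic are also not covered.

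# Bibliography

Binette, O. and Guillotte, S. (2018). Bayesian nonparametrics for directional statistics. arXiv:1807.00305.

Bochkina, N. A. and Green, P. J. (2014). The Bernstein–von Mises theorem and nonregular models. *Annals of Statistics*, 42.

Borell, C. (1974). Convex measures on locally convex spaces. *Arkiv för Matematik*, 12.

Bunke, O. and Johannes, J. (2005). Selfinformative limits of Bayes estimates and generalized maximum likelihood. *Statistics*, 39.

Cifarelli, D. M. and Regazzoni, E. (1990). Distribution functions of means of a Dirichlet process. *Annals of Statistics*, 18.

Fejér, L. (1916). Über trigonometrische Polynome. *Journal für die reine und angewandte Mathematik*, 146.

Gamboa, F. and Lozada-Chang, L.-V. (2004). Large deviations for random power moment problem. *Annals of Probability*, 32.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49.

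Johannes, J. and Loizeau, X. (2021). Data-driven aggregation in circular deconvolution. arXiv:2102.01037.

Johannes, J., Simoni, A. and Schenk, R. (2015). Adaptive Bayesian estimation in indirect Gaussian sequence space models. arXiv:1502.00184.

Kac, M., Murdock, W. L. and Szegő, G. (1953). On the eigen-values of certain Hermitian forms. *Journal of Rational Mechanics and Analysis*, 2.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Annals of Statistics*, 34.

Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*. Hindustan Publishing.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11.

Loizeau, X. (n.d.). *Oracle and minimax optimality of Bayesian and frequentist methods for linear statistical ill-posed inverse problems under $L^2$-loss*. Dissertation manuscript, Universität Heidelberg.

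Rousseau, J. and Szabó, B. (2020). Asymptotic frequentist coverage properties of Bayesian credible sets for sieve priors. *Annals of Statistics*, 48.

Simon, B. (1983). Semiclassical analysis of low lying eigenvalues, I. *Annales de l'Institut Henri Poincaré A*, 38.
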